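\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{A Sharp Regularity Estimate for the Optimal Forces of\\
Nonholonomic Systems that Start or End at Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic optimal control of a smooth nonholonomic system with global
quasi-velocities, $n-m$ independent forces, and a cost that is quadratic and positive definite
in the force. Suppose an optimal motion starts or ends at rest, at a point where the constraints
have step at most $s$, $s\ge3$. We show that its force is H\"older continuous in $L^2$ with
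exponent $2/(2s-1)$, uniformly over bounded families of such motions, whether or not the
Boltzmann-Hamel equations hold. For every $s\ge3$, no larger exponent holds uniformly. A single
optimal force can be unbounded when $s\ge4$. Without a rest point, and already in step three,
an optimal force can fail to lie in $L^p$ on every time interval and for every $p>2$.
\end{abstract}

\section{INTRODUCTION}

\subsection{Overview}

A mechanical system with $n$ coordinates and $m$ linear nonholonomic constraints is to be steered
between two states, by $n-m$ independent forces, at least cost. Maruskin and Bloch \cite{MB} wrote
the multiplier rule for this problem in quasi-velocities. They obtained a boundary value problem
for $4n-2m$ first order equations, the Boltzmann-Hamel equations for dynamic optimal control; for
other formulations see \cite{Bloch} and \cite{BCGM}. The solutions of these equations are smooth.
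An optimal motion need not be one of them, however, because it may be \textit{abnormal}. This
happens in kinematic problems \cite{Mo94}, \cite{LS}, and in time-optimal mechanical problems
\cite{BM}. The criterion for bounded optimal controls in \cite{ST} leaves abnormal motions aside.
We therefore ask what is true of \textit{every} optimal force.

The answer depends on whether the motion comes to rest. We consider smooth systems with globally
defined quasi-velocities, and costs that are quadratic and positive definite in the force $F$.
We measure the regularity of $F\in L^2(0,T)$ by
\[
\omega(F,h)=\sup_{0<\sigma\le h}\left(\int_0^{T-\sigma}|F(t+\sigma)-F(t)|^2\,dt\right)^{1/2}.
\]
Suppose an optimal motion starts or ends at rest, at a point where the brackets of length at most
$s$ of the admissible vector fields span the tangent space, and let $s\ge 3$. We will prove that
\begin{equation}\label{main}
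\omega(F,h)\le C\,h^{2/(2s-1)},
\end{equation}
with one constant $C$ for each bounded family of such motions (Theorem \ref{thmupper}). For each
$s\ge3$ we then give a polynomial system whose optimal rest-to-rest motions attain this bound, up
to a constant factor, at every small scale $h$ (Theorem \ref{thmsharp}). The motion that attains it
depends on $h$. For a single motion the exponent cannot be raised beyond $3/(2s-1)$ when $s\ge4$,
and the force may then be unbounded (Theorem \ref{thmsingle}). Finally, the rest point cannot be
dispensed with. Without it there is no positive exponent, even in step three, and every solution of
the Boltzmann-Hamel boundary value problem may cost more than any prescribed multiple of the
optimum (Theorem \ref{thmnorest}).

The exponent comes from the following balance. An oscillation of the force with size $\rho$ and
wavelength $h$ can be removed at a saving of order $\rho^2$, while moving the endpoint by only
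$h^4\rho^2$. At a rest point, an endpoint error $\eta$ can be repaired at a cost of order
$\eta^{1/2s}$. The saving and the cost agree when $\rho=h^{2/(2s-1)}$.

The closest earlier results concern the kinematic, or sub-Riemannian, problem. Its minimizers need
not be smooth \cite{CJM}, \cite{CLN1}, \cite{CLN2}. Lokutsievskiy and Zelikin \cite{LZ} proved that
the velocity of each minimizer is H\"older continuous in $L^2$ with exponent $1/(s-1)$, and gave
uniform bounds for exponents below $1/(2s-1)$. Le Donne and Lokutsievskiy \cite{LL} improved the
exponent for individual minimizers and located the threshold for H\"older continuous velocities.
These arguments repair the endpoint by inserting short detours into the path. That is not possible
here, since a system moving at a given speed cannot make such a detour with little effort. We know
of no earlier estimate of the form \eqref{main} that covers abnormal minimizers of the dynamic
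problem.

Several ideas are borrowed. The plan of lowering the cost and then repairing the endpoint is that
of \cite{LZ}. The idea of preserving moments and signed areas on short intervals is from
\cite[Lemmas 3.1 and 3.4]{LL}; we prove a second order version, by a two-scale construction, and
follow it with an iteration of Campanato type. The polynomial $P$ in \S\ref{secsingle} is taken
from \cite{CLN1}, \cite{CLN2}. The use of a squared constraint to confine a motion goes back to
Mani\`a \cite{Mania} and to the rigid curves of \cite{BH} and \cite{LS}.

\subsection{Conventions}

We put $k=n-m$. The indices $A,B$ run over $1,\ldots,k$ and are summed when they appear once up and
once down. The symbol $\|\cdot\|$ is the $L^2$ norm in time. The letters $C,c$ denote positive
constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Throughout,
\[
\alpha=\frac{2}{2s-1}.
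\]

\section{QUASI-VELOCITIES AND OPTIMAL MOTIONS}

In this section we will state the control problem and collect two facts for later use.

\subsection{The Dynamic Problem}\label{secproblem}

Let $Q$ be a smooth $n$-manifold. We regard it as a closed submanifold of a Euclidean space.
Suppose the constraint distribution has a smooth global frame $X_1,\ldots,X_k$.

\begin{definition}
A \textit{motion} is a curve $q:[0,T]\to Q$ with $\dot q=u^AX_A(q)$ whose quasi-velocity $u$ lies
in $H^1(0,T;\R^k)$. Its quasi-acceleration is $a=\dot u$.
\end{definition}

The Boltzmann-Hamel equations of mechanics give the force that produces a motion as
$F=\mathcal M(q)a+f(q,u)$, where $\mathcal M$ and $f$ are smooth and $\mathcal M$ is invertible.
We take the cost to be
\begin{equation}\label{cost}
I[q]=\int_0^T\big(\langle G(q)F,F\rangle+\langle g_1(q,u),F\rangle+g_0(q,u)\big)\,dt,
\end{equation}
where $G,g_1,g_0$ are smooth and $G$ is symmetric and positive definite.

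\begin{definition}
A motion is \textit{optimal} if it minimizes $I$ among all motions with the same values of
$q(0),u(0),q(T),u(T)$. It \textit{starts at rest} if $u(0)=0$, and \textit{ends at rest} if
$u(T)=0$.
\end{definition}

We are free to use $G^{1/2}\mathcal Mu$ as the quasi-velocity. With this choice, which we make from
now on,
\begin{equation}\label{normalcost}
I[q]=\int_0^T\big(|a|^2+\langle b_1(q,u),a\rangle+b_0(q,u)\big)\,dt
\end{equation}
for some smooth $b_1,b_0$. The force is still an affine function of $a$ of the form above. For such
a cost, the optimal control equations of \cite{MB} can be solved for the highest derivatives, so
their solutions are smooth on $[0,T]$.

All of our counterexamples have the following form. The coordinates are $(r,z)\in\R^k\times\R^m$,
and the constraints give $\dot z$ as a linear function of $\dot r$. We call $r$ the \textit{free
coordinates}. The quasi-velocities are $\dot r$ together with the $m$ constraint forms, and the
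Lagrangian is half the sum of their squares. Since the forms $dr^A$ are closed, the corresponding
Hamel coefficients vanish, and the equations of motion are $F=\ddot r$. We take
\begin{equation}\label{flat}
T=1,\qquad I=\int_0^1|F|^2\,dt=\|\ddot r\|^2 .
\end{equation}
In each example $z$ is found from $r$ by successive quadratures. A minimizing sequence has a
subsequence along which $r$ converges weakly in $H^2$ and strongly in $C^1$. Hence an optimal motion
exists as soon as some motion meets the boundary conditions.

\subsection{The Step}

\begin{definition}
The constraints have \textit{step at most $s$} at $q$ if the $X_A$ and their iterated brackets of
length at most $s$ span $T_qQ$.
\end{definition}

We use the following standard quantitative form of the Chow-Rashevskii theorem, which is proved by
composing commutators of flows; see \cite[Chapter 2]{Mo02} or \cite{Jean}.

\medskip
\noindent\textbf{Chow-Rashevskii Theorem.}
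\textit{Suppose the step is at most $s$ on a compact set $K_0$. Then there are $N_0,C,\eta_0$ such
that every point at distance $\eta\le\eta_0$ from a point $q_1\in K_0$ can be joined to $q_1$ by at
most $N_0$ integral arcs of the fields $\pm X_A$, each of parameter length at most $C\eta^{1/s}$.}

\subsection{Mean Oscillation}

Divide an interval $J$ into equal cells of length $h$. For $f\in L^2(J)$, let $E_J(f,h)$ be the
squared $L^2$ distance from $f$ to the functions that are constant on each cell. We drop the
subscript when $J=[0,T]$.

\begin{lemma}\label{lemosc}
One has $E(f,h)\le\omega(f,h)^2$. Conversely, let $0<\gamma<1/2$, let $L\ge2$ be an integer, and put
$h_j=TL^{-j}$. If $\|f\|\le B$ and $E(f,h_j)\le B^2h_j^{2\gamma}$ for all $j\ge0$, then
\[
\omega(f,h)\le CBh^\gamma,\qquad
\|f\|_{L^p}\le C_pB\quad\text{for }2\le p<\frac2{1-2\gamma}.
\]
\end{lemma}

\begin{proof}
A cell $J$ contributes $\frac1{2h}\iint_{J\times J}|f(t)-f(t')|^2$ to $E(f,h)$, and this gives the
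first claim. For the second, let $f_j$ be the cellwise mean of $f$ on the mesh $h_j$, and put
$d_0=f_0$, $d_j=f_j-f_{j-1}$. Then $f=\sum d_j$ and $\|d_j\|\le CBh_j^\gamma$. Since $d_j$ is a step
function on the mesh $h_j$,
\[
\omega(d_j,h)\le2\min\{1,(h/h_j)^{1/2}\}\,\|d_j\|,\qquad
\|d_j\|_{L^p}\le h_j^{1/p-1/2}\|d_j\|.
\]
It remains to sum the geometric series.
\end{proof}

\section{VARIATIONS}

We will need two kinds of variation. One repairs the endpoint of a motion that ends at rest. The
other lowers the cost while hardly moving the endpoint.

\subsection{Repairing the Endpoint}

\begin{lemma}\label{lemrepair}
Suppose the step is at most $s$ on a compact set $K_0$. Let $q$ be a motion in a compact set $K$,
with $\|u\|_{H^1}\le R$ and $u(T)=0$. Let $q_1\in K_0$, and suppose $\eta=|q(T)-q_1|$ is small. Then
some motion on $[0,T]$ has the initial state of $q$, ends at rest at $q_1$, and costs at most
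$I[q]+C\eta^{1/2s}$. Its force is bounded if that of $q$ is. The constant, and the smallness
required, depend only on the system, $T$, $K_0$, $K$ and $R$.
\end{lemma}

\begin{proof}
Join $q(T)$ to $q_1$ by the arcs of the Chow-Rashevskii theorem. An arc of parameter length $\sigma$
can be traversed from rest to rest in time $2\sqrt\sigma$ with $|a|=1$. This extends $q$ to a motion
on $[0,T+\tau]$, where $\tau\le C\eta^{1/2s}$, at an extra cost $O(\tau)$.

Now compose the extended motion with $\varphi(t)=t+\tau t^2/T^2$. The new quasi-velocity is
$\dot\varphi\,u\circ\varphi$, which has the required values at $0$ and $T$. The new
quasi-acceleration is $\dot\varphi^2a\circ\varphi+\ddot\varphi\,u\circ\varphi$. Both
$\dot\varphi-1$ and $\ddot\varphi$ are $O(\tau)$. After a change of variable, the integrand of
\eqref{normalcost} has therefore changed by at most $C\tau(1+|a|^2)$.
\end{proof}

\subsection{Area Preserving Variations}

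For $u$ defined on an interval $J$, we write
\[
S^{A_1\cdots A_j}(u)=\int_{t_1<\cdots<t_j}u^{A_1}(t_1)\cdots u^{A_j}(t_j)\,dt_1\cdots dt_j
\]
for its iterated integrals over $J$. If $\delta$ vanishes at both ends of $J$, an integration by
parts gives
\begin{equation}\label{area}
S^{AB}(u+\dot\delta)-S^{AB}(u)=\int_J\big(\delta^Au^B-u^A\delta^B+\delta^A\dot\delta^B\big)\,dt.
\end{equation}
The right hand side is skew in $A,B$.

\begin{lemma}\label{lemreplace}
There is a constant $C_k$, depending only on $k$, with the following property. Let $J$ have length
$H$, let $u\in H^1(J;\R^k)$ and $a=\dot u$, and let $M$ be a positive integer. Then there is
$v\in H^1_0(J;\R^k)$ such that:
\begin{itemize}
\item[(i)] $v$ is orthogonal to all polynomials of degree at most $8$;
\item[(ii)] $S^{AB}(u+v)=S^{AB}(u)$ for all $A,B$;
\item[(iii)] $\|\dot v\|^2\le C_kE_J(a,H)$;
\item[(iv)] $E_J(a,H/M^2)\le2\big(\|a\|^2-\|a+\dot v\|^2\big)+C_kM^{-2}E_J(a,H)$.
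\end{itemize}
\end{lemma}

\begin{proof}
By scaling we may take $J=[0,1]$. Put $E=E_J(a,1)$. Divide $J$ into $M$ equal cells, write
$\|\cdot\|_i$ for the $L^2$ norm on the $i$-th cell, and let $e_i=\|a-\bar a_i\|_i$, where
$\bar a_i$ is the mean of $a$ on that cell. Then $\sum e_i^2\le E$.

We first remove the fast oscillations. On each cell let $p$ be the orthogonal projection of $a$ on
the polynomials of degree at most $9$. Solve $\ddot\delta=p-a$ with $\delta(0)=\dot\delta(0)=0$.
Then $\delta$ and $\dot\delta$ vanish at the ends of each cell, and on each cell they are orthogonal
to the polynomials of degree at most $7$ and $8$ respectively. If $\ell_i$ is the affine interpolant
of $u$ on the $i$-th cell, we have
\[
\|\ddot\delta\|_i\le e_i,\qquad \|\dot\delta\|_i\le \frac{e_i}M,\qquad
\|\delta\|_i\le\frac{e_i}{M^2},\qquad \|u-\ell_i\|_i\le \frac{e_i}M .
\]
Put $u_1=u+\dot\delta$ and $\Omega^{AB}=S^{AB}(u_1)-S^{AB}(u)$. In \eqref{area} we may replace $u$
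by $u-\ell_i$ on the $i$-th cell. Hence $|\Omega^{AB}|\le3M^{-3}E$.

We next restore the areas by slow loops. Call $\phi\in C_c^\infty(0,1)$ \textit{neutral} if $\phi$
is orthogonal to the polynomials of degree at most $7$ and to each $u_1^B$, and $\ddot\phi$ is
orthogonal to each $p^B$. These are $d=2k+8$ linear conditions. Fix
$\phi_0,\psi_0\in C_c^\infty(0,1)$ with $\int\phi_0\dot\psi_0=1$. Divide $J$ into $k^2(2d+1)$ equal
intervals, and let $\phi_j,\psi_j$ be the copies of $\phi_0,\psi_0$ on the $j$-th of them, obtained
by an affine change of time. Assign disjoint groups of $2d+1$ intervals to the pairs $A<B$. For each
pair there is a unit vector $(c_j)$, indexed by its group, for which
\[
\phi_{AB}=\sum c_j\phi_j\qquad\text{and}\qquad\psi_{AB}=\sum c_j\psi_j
\]
are both neutral. Note that $\int\phi_{AB}\dot\psi_{AB}=1$. With $\mathbf e_A$ the standard basis of
$\R^k$, define
\[
\zeta=\sum_{A<B}|\Omega^{AB}|^{1/2}
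\big(\phi_{AB}\,\mathbf e_A-\operatorname{sgn}(\Omega^{AB})\,\psi_{AB}\,\mathbf e_B\big),
\qquad v=\dot\delta+\dot\zeta .
\]
Then $\int\zeta^A\dot\zeta^B=-\Omega^{AB}$ and $\|\ddot\zeta\|^2\le C_kM^{-3}E$. Properties (i) and
(iii) follow at once, and (ii) follows from \eqref{area} applied to $u_1$ and $\zeta$.

For (iv), we have $a+\dot v=p+\ddot\zeta$, and $p$ is orthogonal to both $\ddot\zeta$ and $a-p$. So
\[
\|a-p\|^2=\|a\|^2-\|a+\dot v\|^2+\|\ddot\zeta\|^2 .
\]
Since $p$ has degree at most $9$ on each cell, $\|\dot p\|_i\le CM\|p-\bar a_i\|_i\le CMe_i$. The
Poincar\'e inequality then gives $E_J(p,M^{-2})\le CM^{-2}E$. Finally,
$E_J(a,M^{-2})\le2\|a-p\|^2+2E_J(p,M^{-2})$.
\end{proof}

\subsection{Displacement of the Endpoint}

Here we suppose that the $X_A$ are compactly supported fields on the ambient Euclidean space. Let
$\Phi_u$ be the flow of $u^A(t)X_A$ over the interval $J$.

\begin{lemma}\label{lemend}
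Let $u,v$ be as in Lemma \ref{lemreplace}, with $H\le1$ and $|u|,|v|\le R'$. Then
\[
\sup|\Phi_{u+v}-\Phi_u|\le C\big(H^4E_J(a,H)+H^6\big),
\]
where $C$ depends only on $R'$ and the fields.
\end{lemma}

\begin{proof}
Iterating the fundamental theorem of calculus gives the Chen-Fliess expansion
\[
\Phi_u=\mathrm{id}+\sum_{j=1}^5S^{A_1\cdots A_j}(u)\,X_{A_1}\cdots X_{A_j}\mathrm{id}+O(H^6),
\]
and likewise for $u+v$. The terms with $j=1,2$ agree, by (i) and (ii). Write $u=\ell+w$, where
$\ell$ is the affine interpolant of $u$ on $J$. Then $|w|^2+|v|^2\le CH\,E_J(a,H)$ on $J$, by (iii).

For $3\le j\le5$, expand $S^{A_1\cdots A_j}(\ell+w+v)-S^{A_1\cdots A_j}(\ell+w)$ by multilinearity.
A term with one factor $v$ and $j-1$ factors $\ell$ is the integral of $v$ against a polynomial of
degree at most $2(j-1)\le8$, so it vanishes. Each remaining term has a factor $v$, a second factor
$v$ or $w$, and $j-2$ bounded factors. It is therefore at most $CH^{j+1}E_J(a,H)$.
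\end{proof}

\section{DYNAMIC OPTIMAL CONTROL WITH A REST POINT}

In this section we will derive the estimate \eqref{main}. We then work out two examples, which show
that it is sharp and that the force need not be bounded.

\subsection{Theory}

Let $s\ge3$, and suppose the step is at most $s$ on a compact set $K_0$. Let $q$ be an optimal
motion in a compact set $K$, with $\|u\|_{H^1}\le R$, that starts or ends at rest in $K_0$.
Reversing time preserves the form of \eqref{normalcost}, so we may assume that $u(T)=0$ and
$q(T)\in K_0$. All constants below depend only on the system, $T$, $K_0$, $K$ and $R$. We abbreviate
$E(a,h)$ to $E(h)$.

Fix an integer $M\ge2$. Divide $[0,T]$ into equal intervals of small length $H$, and apply Lemma
\ref{lemreplace} on each. Together the resulting variations form a function $v\in H_0^1(0,T)$ with
\[
\|\dot v\|\le C,\qquad\|v\|\le CH,\qquad\sup|v|\le CH^{1/2}.
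\]
Let $\tilde q$ be the motion from $q(0)$ with quasi-velocity $u+v$. By Gronwall's inequality it is
defined on $[0,T]$, and $\sup|\tilde q-q|\le CH$. Only the values of the $X_A$ on a fixed compact
neighborhood of $K$ are involved, so we may cut the fields off and use Lemma \ref{lemend}. The flows
of $u^AX_A$ are uniformly Lipschitz. Adding the errors made on the $T/H$ intervals, we obtain
\begin{equation}\label{eta}
\eta:=|\tilde q(T)-q(T)|\le C\big(H^4E(H)+H^5\big).
\end{equation}

We now compare the costs. The functions $b_i(\tilde q,u+v)$ and $b_i(q,u)$ differ by $O(H)$ in
$L^2$. Also
\[
\int_0^T\langle b_1(q,u),\dot v\rangle\,dt
=-\int_0^T\Big\langle\frac{d}{dt}b_1(q,u),v\Big\rangle\,dt=O(H).
\]
Hence $I[\tilde q]-I[q]=\|a+\dot v\|^2-\|a\|^2+O(H)$. The motion $\tilde q$ ends at rest. Lemma
\ref{lemrepair} and the optimality of $q$ give $I[q]\le I[\tilde q]+C\eta^{1/2s}$, and therefore
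\begin{equation}\label{saving}
\|a\|^2-\|a+\dot v\|^2\le C\big(H+\eta^{1/2s}\big).
\end{equation}

Since $s\ge3$, we have $2\alpha\le\min\{4/5,\,5/(2s)\}$. Sum (iv) over the intervals and insert
\eqref{eta} and \eqref{saving}. This yields
\[
E(H/M^2)\le C_kM^{-2}E(H)+C\big(H^4E(H)\big)^{1/2s}+CH^{2\alpha}.
\]
By Young's inequality, the middle term is at most $M^{-2}E(H)+C'H^{4/(2s-1)}$, where $C'$ may depend
on $M$. Thus, after enlarging $C'$,
\begin{equation}\label{decay}
E(H/M^2)\le(C_k+1)M^{-2}E(H)+C'H^{2\alpha}.
\end{equation}
As $4\alpha<2$, we can choose $M$ with $(C_k+1)M^{4\alpha-2}\le1/2$. Put $h_j=TM^{-2j}$ and
$\nu_j=h_j^{-2\alpha}E(h_j)$. Then \eqref{decay} gives $\nu_{j+1}\le\frac12\nu_j+C$ from a fixed
index on, and the earlier terms are controlled by $E\le R^2$. So $\nu_j\le C$ for all $j$, and Lemma
\ref{lemosc} applies to $a$ with $\gamma=\alpha$.

Finally, along the motion $\mathcal M(q)$ is Lipschitz and $f(q,u)$ lies in $H^1$, with uniform
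bounds. Hence $\omega(F,h)\le C\omega(a,h)+Ch$ and $|F|\le C(1+|a|)$. We have proved:

\begin{theorem}[Regularity of Optimal Forces]\label{thmupper}
Consider a system and a cost as in \S\ref{secproblem}. Let $s\ge3$, let $K_0\subset K\subset Q$ be
compact, and suppose the step is at most $s$ on $K_0$. Given $T,R>0$, there are constants $C,C_p$
with the following property. If an optimal motion on $[0,T]$ stays in $K$, has $\|u\|_{H^1}\le R$,
and starts or ends at rest in $K_0$, then its force satisfies
\[
\omega(F,h)\le Ch^{2/(2s-1)}\quad(0<h\le T),\qquad
\|F\|_{L^p}\le C_p\quad\Big(2\le p<\frac{4s-2}{2s-5}\Big).
\]
\end{theorem}

Nothing is assumed about the brackets away from the rest point. If an optimal motion stops at an
interior time, the theorem applies to each of its two parts, since each is optimal. The vertical and
the falling rolling disc of \cite{MB} have step three, because bracketing the rolling field once and
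twice with the steering field produces both translations. For them the exponent provided is $2/5$,
and the range is $p<10$.

Next, let $q$ be any motion that ends at rest at a point of finite step. The piecewise affine
interpolants of $u$ converge to $u$ in $H^1$. The motions they generate from $q(0)$ have bounded
forces and end at rest, and their costs and endpoints converge to those of $q$. Applying Lemma
\ref{lemrepair} to them, we obtain:

\begin{corollary}[No Lavrentiev Gap]\label{corgap}
Suppose the boundary conditions prescribe rest at one end, at a point of finite step. Then the
infimum of the cost over motions with bounded force equals the infimum over all motions.
\end{corollary}

\subsection{Sharpness of the Exponent}\label{secsharp}

Let $s\ge3$ and $\kappa(x)=x(1-x)$. On $\R^5$, take the free coordinates $x$ and $y=(y_1,y_2)$, the
cost \eqref{flat}, and the constraints
\begin{equation}\label{sharpsys}
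\dot z_1=\kappa(x)^{s-2}\,(y_1\dot y_2-y_2\dot y_1),\qquad
\dot z_2=\kappa(x)^{s-3}\,|y|^2\,\dot x .
\end{equation}
Let $X,Y_1,Y_2$ be the admissible fields that project to $\pa_x,\pa_{y_1},\pa_{y_2}$. Then
\[
[Y_1,Y_2]=2\kappa^{s-2}\pa_{z_1},\qquad [Y_1,[Y_1,X]]=2\kappa^{s-3}\pa_{z_2}.
\]
Further brackets with $X$ differentiate these coefficients, and the zeros of $\kappa$ are simple. So
the step is at most $s$ everywhere. We will ask $y$ to sweep out an area $z_1$ that is large
compared with its mean square $z_2$. This forces it to rotate quickly.

Let $N$ be large and put $\rho=N^{-\alpha}$, so that
\begin{equation}\label{balance}
\rho^{4s}=\rho^2N^{-4}.
\end{equation}
Fix a nonzero $\chi\in C_c^\infty(0,1)$, and consider the motion from the origin given by
\[
x_0=3t^2-2t^3,\qquad y=\rho N^{-2}\chi(t)\,(\cos Nt,\sin Nt).
\]
It goes from rest to rest and costs at most $12+C\rho^2$. It ends at
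\begin{equation}\label{target}
x=1,\qquad y=0,\qquad z_1=c_1\rho^2N^{-3},\qquad z_2=c_2\rho^2N^{-4},
\end{equation}
where $c_1,c_2>0$ do not depend on $N$.

Now let $(x,y,z)$ be any optimal motion with these boundary conditions, and write $x=x_0+e$. Then
$e,y\in H_0^2$ and $\|\ddot x\|^2=12+\|\ddot e\|^2$. Hence $\|\ddot e\|+\|\ddot y\|\le C\rho$. In
particular these motions, for all large $N$, satisfy the hypotheses of Theorem \ref{thmupper} with
the same $K_0,K,R$. With $\theta=t(1-t)$, we have
\[
|\dot e|+|\dot y|\le C\rho\,\theta^{1/2},\qquad |e|+|y|\le C\rho\,\theta^{3/2},\qquad
\dot x_0=6\theta,\qquad\kappa(x_0)\asymp\theta^2 .
\]
Let $U=\{t:\theta\ge\Lambda\rho^2\}$, where $\Lambda$ is a large constant. On $U$ we then have
$\dot x\asymp\theta$ and $\kappa(x)\asymp\theta^2$. The complement of $U$ has length $O(\rho^2)$,
and there $|\dot x|+|\dot y|\le C\rho^2$ and $|\kappa(x)|+|y|\le C\rho^4$. So the complement
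contributes $O(\rho^{4s})$ to each of $z_1(1)$ and $z_2(1)$.

Put $W=\theta^{s-2}y$. On $U$, \eqref{sharpsys} gives
\[
|W|^2\le C\dot z_2,\qquad|\dot z_1|\le C\,|W_1\dot W_2-W_2\dot W_1|\le C|W||\dot W|,
\]
while the integral of $|W|^2$ over the complement is $O(\rho^{4s})$. From \eqref{balance} and
\eqref{target} it follows that
\[
\|W\|^2\le C\rho^2N^{-4},\qquad c_1\rho^2N^{-3}\le C\|W\|\,\|\dot W\|+C\rho^2N^{-4}.
\]
For large $N$ we conclude that
\begin{equation}\label{Wbounds}
\|W\|\le C\rho N^{-2},\qquad\|\dot W\|\ge c\rho N^{-1}.
\end{equation}

Fix a degree $d\ge0$, on which constants may now depend. Let $1/h$ be an integer, and let
$\mathcal P_{d,h}$ be the space of functions that are polynomials of degree at most $d$ on each cell
of the uniform mesh $h$. We claim that
\begin{equation}\label{interp}
\|\dot W\|\le C\big(h^{-1}\|W\|+h\,\dist(\ddot W,\mathcal P_{d,h})\big),
\end{equation}
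where the distance is taken in $L^2$. Indeed, on a cell write $W=p+w$, where $\ddot p$ is the
projection of $\ddot W$ on the polynomials of degree at most $d$, and $w=\dot w=0$ at the left end.
On that cell $\|\dot w\|\le h\|\ddot w\|$, $\|w\|\le h^2\|\ddot w\|$ and
$\|\dot p\|\le Ch^{-1}\|p\|$. Squaring and summing gives \eqref{interp}.

Given a small $h$, choose $N=\Lambda'/h$, where $\Lambda'$ is a large constant. By \eqref{Wbounds},
the first term on the right of \eqref{interp} is then at most half of the left side. Therefore
$\dist(\ddot W,\mathcal P_{d,h})\ge c\rho$. On the other hand, $\ddot W-\theta^{s-2}\ddot y$ has
$H^1$ norm $O(\rho)$, and $\theta^{s-2}$ is within $O(h)$ of a constant on each cell. So
\[
\dist(\ddot W,\mathcal P_{d,h})\le C\dist(\ddot y,\mathcal P_{d,h})+Ch\rho .
\]
Since $F=(\ddot x,\ddot y)$ and $\rho\asymp h^\alpha$, we have proved:

\begin{theorem}[Sharpness]\label{thmsharp}
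Let $s\ge3$ and $d\ge0$. The polynomial system \eqref{sharpsys}, with the cost \eqref{flat}, has
step at most $s$ everywhere. There are $K,R$ and $c>0$ such that, for every large integer $1/h$, it
has an optimal rest-to-rest motion in $K$, with $\|u\|_{H^1}\le R$, whose force satisfies
\[
\omega(F,h)\ \ge\ \dist(F,\mathcal P_{d,h})\ \ge\ c\,h^{2/(2s-1)} .
\]
\end{theorem}

The first inequality is Lemma \ref{lemosc}. Thus $2/(2s-1)$ is also the exact worst case order at
which optimal forces can be approximated by piecewise polynomials on a uniform mesh. Piecewise
constants achieve it, and a higher degree does not improve it.

\subsection{An Unbounded Optimal Force}\label{secsingle}

Let $s\ge4$, and put $\gamma=3/(2s-1)$ and $\beta=\gamma+3/2$. On $\R^5$, take the free coordinates
$x,y,w$, the cost \eqref{flat}, and the constraints
\begin{equation}\label{singlesys}
\dot z_1=y\,\dot x,\qquad\dot z_2=(1-x)^{s-3}(P^2+w^2)\,\dot x,\qquad
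\text{where }P=xy-(\beta+1)z_1 .
\end{equation}
Let $X$ be the admissible field that projects to $\pa_x$. Then
$[\pa_w,[\pa_w,X]]=2(1-x)^{s-3}\pa_{z_2}$, and $[\pa_y,X]=\pa_{z_1}$ modulo $\pa_{z_2}$. As before,
the step is at most $s$ everywhere. We start at the origin with $(\dot x,\dot y,\dot w)=(2,0,0)$,
and end at rest at
\[
x=1,\qquad y=\ve,\qquad w=0,\qquad z_1=\frac{\ve}{\beta+1},\qquad z_2=0 .
\]
Here $\ve>0$ is small, and the constants below do not depend on it. We will show that the optimal
motion follows the curve $y=\ve x^\beta$, $w=0$, along which $P=0$.

\medskip\noindent\textit{The candidate.}
Write $x=2t-t^2+e$ with $e\in H_0^2$, so that $\|\ddot x\|^2=4+\|\ddot e\|^2$. On the ball
$\mathcal B=\{\|\ddot e\|\le1/4\}$ we have $3/4\le x/t\le9/4$, and we define
\[
\Theta(e)=\frac{d^2}{dt^2}x^\beta
=\beta t^{\beta-1}(x/t)^{\beta-1}\ddot x+\beta(\beta-1)t^{\beta-2}(x/t)^{\beta-2}\dot x^2 .
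\]
The maps $e\mapsto x/t$ and $e\mapsto\dot x$ are affine and continuous into $L^\infty$, and
$t^{\beta-2}\in L^2$. So $\Theta:\mathcal B\to L^2$ is bounded, together with its first two
derivatives. For small $\ve$, the functional $V(e)=\|\ddot e\|^2+\ve^2\|\Theta(e)\|^2$ is therefore
uniformly convex on $\mathcal B$. Its minimizer $e_*$ satisfies
\begin{equation}\label{convex}
V(e_*)\le V(0)\le C\ve^2,\qquad V(e)-V(e_*)\ge\tfrac12\|\ddot e-\ddot e_*\|^2 .
\end{equation}
Let $x_*=2t-t^2+e_*$ and $\Theta_*=\Theta(e_*)$. The motion $(x,y,w)=(x_*,\ve x_*^\beta,0)$ meets
all the boundary conditions, and costs $4+V(e_*)$.

Since $e_*$ is interior to $\mathcal B$, the function $x_*$ solves the Euler-Lagrange equation of
$V$. For $0<\tau\le1/2$, the rescaled function $\xi(t)=x_*(\tau t)/\tau$ on $[1,2]$ then solves the
Euler-Lagrange equation of
\[
\mathcal L=\ddot\xi^2+\ve^2\tau^{2\beta-2}\Big(\frac{d^2}{dt^2}\xi^\beta\Big)^2 .
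\]
Moreover $\xi\ge3/4$, and $\xi$ is bounded in $H^2(1,2)$, uniformly in $\tau$ and $\ve$. Hence
$\mathcal L_{\ddot\xi}$ and $\mathcal L_{\dot\xi}$ are bounded in $L^2$, and $\mathcal L_\xi$ in
$L^1$. Integrating the equation twice bounds $\mathcal L_{\ddot\xi}$ in $H^1$. This function is
affine in $\ddot\xi$ with slope at least $2$, so $\xi$ is bounded in $H^3$. Repeating the argument
bounds $\xi$ in $C^4[1,2]$. Undoing the scaling, we obtain
\begin{equation}\label{symbol}
|\Theta_*^{(j)}(t)|\le Ct^{\beta-2-j}\qquad(j=0,1,2,\quad 0<t\le1).
\end{equation}
On $[1/2,1]$ the function $e_*$ is bounded in $C^4$ and is $O(\ve)$ in $H^2$, so $\ddot e_*$ is
uniformly small there. It follows that $\dot x_*\asymp1-t$ and $1-x_*\asymp(1-t)^2$ on $[0,1]$.

\medskip\noindent\textit{Comparison of costs.}
Take any motion with the same boundary conditions and with cost at most $4+V(e_*)$. Then
$\|\ddot e\|$, $\|\ddot y\|$ and $\|\ddot w\|$ are $O(\ve)$, so $e\in\mathcal B$. Put
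\[
\delta=y-\ve x^\beta\in H_0^2,\qquad
\rho^2=\|\ddot e-\ddot e_*\|^2+\|\ddot\delta\|^2+\|\ddot w\|^2=O(\ve^2).
\]
We must show that $\rho=0$, so suppose $\rho>0$. The cost of the motion is
\[
4+V(e)+2\ve\int_0^1\Theta(e)\,\ddot\delta\,dt+\|\ddot\delta\|^2+\|\ddot w\|^2 .
\]
Using \eqref{convex} and $\|\Theta(e)-\Theta_*\|\le C\rho$, we find for small $\ve$ that
\begin{equation}\label{rhobound}
\rho^2\le C\ve\,\Big|\int_0^1\Theta_*\,\ddot\delta\,dt\Big| .
\end{equation}

\medskip\noindent\textit{Use of the constraints.}
Let $\Delta=z_1-\ve x^{\beta+1}/(\beta+1)$. Then
\begin{equation}\label{Delta}
\dot\Delta=\delta\dot x,\qquad\Delta(1)=0,\qquad P=x\delta-(\beta+1)\Delta,\qquad
\frac d{dt}\frac{\Delta}{x^{\beta+1}}=\frac{P\dot x}{x^{\beta+2}} .
\end{equation}
As in \S\ref{secsharp}, there is a constant $\Lambda$ such that $\dot x\asymp1-t$ and
$1-x\asymp(1-t)^2$ for $t\le t_1:=1-\Lambda\rho^2$. For $t\ge t_1$ we have $|\dot x|\le C\rho^2$ and
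$|1-x|+|\delta|+|w|+|P|\le C\rho^4$. So $[t_1,1]$ contributes $O(\rho^{4s})$ to $z_2(1)$. Since
$z_2(1)=0$,
\[
\int_0^{t_1}(1-t)^{2s-5}P^2\,dt\le C\rho^{4s}.
\]
Hence $\|P\|_{L^2(0,1/2)}\le C\rho^{2s}$ and $\|P\|_{L^2(1/2,1)}\le C\rho^5$. By \eqref{Delta} and
$x\asymp t$,
\[
|\delta(t)|\le C\,\frac{|P(t)|}t+Ct^\beta\int_t^1|P(\tau)|\,\tau^{-\beta-2}\,d\tau .
\]
As $2\beta-4>-1$, Fubini's theorem and the Cauchy-Schwarz inequality give, for $0<\sigma<1/2$,
\[
\int_\sigma^1t^{\beta-4}|\delta|\,dt\le C\int_\sigma^1t^{\beta-5}|P|\,dt
\le C\big(\sigma^{\gamma-3}\rho^{2s}+\rho^5\big).
\]

Now split the integral in \eqref{rhobound} at $\sigma$. By \eqref{symbol}, the part over
$[0,\sigma]$ is at most $C\sigma^\gamma\rho$. On $[\sigma,1]$ integrate by parts twice. The boundary
terms vanish at $1$. At $\sigma$ they are at most $C\sigma^\gamma\rho$, because
$|\dot\delta(\sigma)|\le\sigma^{1/2}\rho$ and $|\delta(\sigma)|\le\sigma^{3/2}\rho$. Therefore
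\[
\rho^2\le C\ve\,\big(\sigma^\gamma\rho+\sigma^{\gamma-3}\rho^{2s}+\rho^5\big).
\]
Choose $\sigma=\rho^{1/\gamma}$. Since $3/\gamma=2s-1$, this reads $\rho^2\le C\ve\rho^2$, which is
impossible for small $\ve$. So the candidate is the only optimal motion. Its force satisfies
\[
F_y-\ve\beta x_*^{\beta-1}F_x=\ve\beta(\beta-1)\,x_*^{\beta-2}\dot x_*^2
\asymp\ve\,t^{\gamma-1/2}\qquad(0<t\le1/2).
\]
Together with Lemma \ref{lemosc}, this gives:

\begin{theorem}[Unbounded Forces]\label{thmsingle}
Let $s\ge4$. The polynomial system \eqref{singlesys}, with the cost \eqref{flat}, has step at most
$s$ everywhere. For small $\ve$, the boundary conditions above have a unique optimal motion. It ends
at rest, and its force does not lie in $L^p$ for $p=(4s-2)/(2s-7)$. Consequently $\omega(F,h)$ is not
$O(h^{\gamma'})$ for any $\gamma'>3/(2s-1)$, and the motion is not a solution of the Boltzmann-Hamel
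boundary value problem.
\end{theorem}

\section{DYNAMIC OPTIMAL CONTROL WITHOUT A REST POINT}

We will now show that Theorem \ref{thmupper} and Corollary \ref{corgap} both fail when the motion
need not stop.

Let $0<\ve<1$. Choose $\phi\in L^2(0,1)$, with $\|\phi\|^2\le\ve$, that lies in $L^p(J)$ for no
$p>2$ and no interval $J$. For instance, take a nonnegative $\phi_0\in L^2(\R)$ that is in no $L^p$,
$p>2$, on any neighborhood of $0$. Then a small multiple of $\sum_j2^{-j}\phi_0(t-t_j)$ will do, if
the points $t_j$ are dense in $(0,1)$. Let $\psi\in H^2(0,1)$ solve $\psi''=\phi$. The graph of
$\psi$ is a closed subset of the plane, so it is the zero set of a smooth function $g\ge0$. On
$\R^4$, take the free coordinates $x,y,w$, the cost \eqref{flat}, and the single constraint
\begin{equation}\label{norestsys}
\dot z=\big(g(x,y)+w^2\big)\,\dot x .
\end{equation}
If $X$ is the admissible field that projects to $\pa_x$, then $[\pa_w,[\pa_w,X]]=2\pa_z$. So the step
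is at most three everywhere.

Prescribe the boundary values of the motion $x=t$, $y=\psi(t)$, $w=z=0$, whose cost is at most
$\ve$. Any motion with these boundary values and with cost less than $1$ has
$|\dot x-1|\le\|\ddot x\|<1$. Hence $x$ is a $C^1$ diffeomorphism of $[0,1]$, and $\dot z\ge0$. The
condition $z(1)=0$ then forces $w=0$ and $y=\psi(x)$. Differentiating twice, we get
\[
F_y-\psi'(x)F_x=\phi(x)\,\dot x^2
\]
almost everywhere. If $F$ were in $L^p(J)$, then $\phi$ would be in $L^p(x(J))$. We have proved:

\begin{theorem}[No Regularity without Rest]\label{thmnorest}
For each $\ve\in(0,1)$ there are a smooth system on $\R^4$, with one constraint, step at most three
everywhere and the cost \eqref{flat}, and boundary conditions with the following properties.
\begin{itemize}
\item[(i)] Optimal motions exist, and their cost is at most $\ve$.
\item[(ii)] No optimal force lies in $L^p(J)$, for any $p>2$ and any interval $J$. In particular,
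$\omega(F,h)$ is not $O(h^\gamma)$ for any $\gamma>0$.
\item[(iii)] Every motion with these boundary conditions and bounded force costs at least $1$. This
includes every solution of the Boltzmann-Hamel boundary value problem.
\end{itemize}
\end{theorem}

\section{CONCLUSIONS}

The $4n-2m$ Boltzmann-Hamel equations describe the normal extremals of the dynamic optimal control
problem. For the systems and costs of \S\ref{secproblem}, we have found an estimate that holds for
abnormal optimal motions as well. When the motion starts or ends at rest at a point of step at most
$s$, with $s\ge3$, the best exponent in the uniform estimate \eqref{main} is exactly $2/(2s-1)$
(Theorems \ref{thmupper} and \ref{thmsharp}), and bounded forces come arbitrarily close to the
optimal cost (Corollary \ref{corgap}). When the motion need not stop, both conclusions fail for
smooth systems of step three (Theorem \ref{thmnorest}).

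We have not determined the best exponent when the constant may depend on the individual motion. For
$s\ge4$, Theorems \ref{thmupper} and \ref{thmsingle} place it between $2/(2s-1)$ and $3/(2s-1)$. We
also leave open whether an optimal motion that ends at rest at a point of step three must have a
bounded force.

\begin{thebibliography}{99}

\bibitem{BM} M. Barbero-Li\~n\'an and M. C. Mu\~noz-Lecanda, Strict abnormal extremals in
nonholonomic and kinematic control systems, arXiv:0806.2814.

\bibitem{Bloch} A. M. Bloch, \textit{Nonholonomic Mechanics and Control}, Springer, 2003.

\bibitem{BCGM} A. M. Bloch, L. Colombo, R. Gupta and D. Mart\'in de Diego, A geometric approach to
the optimal control of nonholonomic mechanical systems, in \textit{Analysis and Geometry in Control
Theory and its Applications}, Springer, 2015.

\bibitem{BH} R. L. Bryant and L. Hsu, Rigidity of integral curves of rank 2 distributions,
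\textit{Invent. Math.} 114 (1993), 435--461.

\bibitem{CLN1} N. Cavallucci, E. Le Donne and S. Nicolussi Golo, Carnot geodesics with H\"older
controls, arXiv:2610.38481.

\bibitem{CLN2} N. Cavallucci, E. Le Donne and S. Nicolussi Golo, Carnot geodesics with arbitrarily
small H\"older exponents, arXiv:2612.24841.

\bibitem{CJM} Y. Chitour, F. Jean, R. Monti, L. Rifford, L. Sacchelli, M. Sigalotti and
A. Socionovo, Not all sub-Riemannian minimizing geodesics are smooth, arXiv:2501.18920.

\bibitem{Jean} F. Jean, Control of nonholonomic systems and sub-Riemannian geometry,
arXiv:1209.4387.

\bibitem{LL} E. Le Donne and L. Lokutsievskiy, Besov regularity of sub-Riemannian geodesics,
arXiv:2612.40026.

\bibitem{LS} W. Liu and H. J. Sussmann, Shortest paths for sub-Riemannian metrics on rank-two
distributions, \textit{Mem. Amer. Math. Soc.} 118 (1995), no. 564.

\bibitem{LZ} L. Lokutsievskiy and M. Zelikin, Derivatives of sub-Riemannian geodesics are
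$L_p$-H\"older continuous, \textit{ESAIM Control Optim. Calc. Var.} (2023), arXiv:2203.04956.

\bibitem{Mania} B. Mani\`a, Sopra un esempio di Lavrentieff, \textit{Boll. Un. Mat. Ital.} 13
(1934), 147--153.

\bibitem{MB} J. M. Maruskin and A. M. Bloch, The Boltzmann-Hamel equations for optimal control,
arXiv preprint, July 2007.

\bibitem{Mo94} R. Montgomery, Abnormal minimizers, \textit{SIAM J. Control Optim.} 32 (1994),
1605--1620.

\bibitem{Mo02} R. Montgomery, \textit{A Tour of Subriemannian Geometries, Their Geodesics and
Applications}, Amer. Math. Soc., 2002.

\bibitem{ST} A. V. Sarychev and D. F. M. Torres, Lipschitzian regularity of minimizers for optimal
control problems with control-affine dynamics, \textit{Appl. Math. Optim.} 41 (2000), 237--254.

\end{thebibliography}

\end{document}
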